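# No Fixed Order Suffices: Reshuffling and the Complexity of Successive Soft Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the procedure that solves a regularized learning problem by visiting its examples one at a time and performing a soft projection for each. We ask whether the examples can be arranged once, at random or with full knowledge of the data, so that cycling through them is efficient. The answer is negative. We construct a single problem with $m$ blocks in dimension $O(m^3)$, with a dual solution of bounded norm, on which *each of the $m!$ orders* needs $2^{\Omega(m)}$ epochs to reduce the error by a factor of $6m$. We then prove that drawing a new permutation in every epoch gives a polynomial bound on every problem that has a dual solution. For Lipschitz and for smooth losses, reshuffling matches the known dual rates of independent sampling up to logarithmic factors. Shuffling once and reshuffling are thus exponentially far apart.

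## 1. Introduction

Suppose that we train a label ranker on a large archive of tagged documents. Shalev-Shwartz and Singer (2006) showed that all the preferences attached to one document can be handled by one inexpensive operation, a soft projection onto a polyhedron. They proved that successive soft projections converge when each step picks the document that increases the dual objective the most. Finding that document requires a pass over the archive, so practical solvers work in epochs and visit every document once per epoch.

This leaves the choice of an order. It is convenient to shuffle the archive once and then read it sequentially, and one might even search for a particularly good arrangement. Experiments on dual coordinate methods favor a new shuffle in every epoch (Hsieh et al., 2008; Shalev-Shwartz and Zhang, 2013). We show that in the worst case this choice decides between polynomial and exponential time.

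Our main result is a problem that is hard in every order. It asks for the projection of a point onto the intersection of $m-1$ subspaces and a product of semidefinite cones. For any order, a pass through the subspaces is governed by a normal matrix. The eigenvectors of this matrix depend on the order, but the semidefinite cone looks the same in all orthonormal bases. The iteration therefore splits into independent modes, and one of them retains its error for exponentially many epochs.

We complement the construction with an analysis of reshuffling that needs neither smoothness nor bounded dual variables. The table gives the worst-case number of epochs needed to multiply the dual suboptimality by $\epsilon$. It assumes that the squared norm of a dual solution is at most a sufficiently large constant times the initial suboptimality.

| Schedule | Epochs | Source |
|---|---|---|
| Independent sampling | $O(1/\epsilon)$ | Lu and Xiao (2015) |
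| New shuffle in every epoch | $O(\epsilon^{-5}\log m)$ | Thm. 10 |
| One shuffle, or the best fixed order, $\epsilon=1/(6m)$ | $2^{\Omega(m)}$ | Thm. 5 |
| One shuffle, or the best fixed order, $\epsilon\le 1/m^2$ | $(1/\epsilon)^{\Theta(m)}$ | Thms. 5 and 11 |

Sec. 2 defines the setting and reviews earlier work. Sec. 3 builds the hard problem, and Sec. 4 analyzes reshuffling. Sec. 5 discusses consequences and limitations. Two lemmas on recursions are proved in the appendix. Throughout, we count soft projections and assume that they are computed exactly.

## 2. Problem Setting

We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$, applied to vectors coordinate by coordinate. All spaces are finite-dimensional real Euclidean spaces. The imaginary unit is $\mathrm i$.

Let $f_1,\dots,f_m$ be non-negative, closed, proper convex functions, and let $u$ be a vector. We consider the problem

$$\min_w\ \tfrac12\|w-u\|^2+\sum_{i=1}^m f_i(w). \tag{1}$$

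The batch problem of Shalev-Shwartz and Singer (2006, Eq. (26)) is the case $u=0$ and

$$f_i(w)=C_i\max_j\,(b^{i,j}-a^{i,j}\cdot w)_+ . \tag{2}$$

When the $f_i$ are indicators of convex sets, Eq. (1) is the projection of $u$ onto their intersection.

Let $f_i^*$ be the convex conjugate of $f_i$. For $y=(y_1,\dots,y_m)$ put $w(y)=u-\sum_i y_i$. The dual objective is

$$D(y)=\tfrac12\|u\|^2-\tfrac12\|w(y)\|^2-\sum_i f_i^*(y_i).$$

A vector $y^\star$ maximizes $D$ if and only if $y_i^\star\in\partial f_i(w(y^\star))$ for all $i$. We assume that such a vector exists. Then $w^\star=w(y^\star)$ solves Eq. (1), and the subgradient inequalities give

$$\Delta(y):=D(y^\star)-D(y)\ \ge\ \tfrac12\|w(y)-w^\star\|^2 .$$

We write $\Delta_0=\Delta(0)$, which we assume positive, and $R_0^2=\sum_i\|y_i^\star\|^2$.

The procedure appears in Fig. 1. Each update maximizes $D$ over one block $y_i$. For Eq. (2) the update is a soft projection. For indicators the procedure is the method of Dykstra (1983), which reduces to that of Hildreth (1957) for half-spaces.

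> INITIALIZE: $w=u$ and $y_1=\dots=y_m=0$
>
> FOR each epoch, choose a permutation of $[m]$, and for each $i$ in that order:
>
> $\qquad z\leftarrow w+y_i$
>
> $\qquad w\leftarrow\arg\min_{w'}\ \tfrac12\|w'-z\|^2+f_i(w')$
>
> $\qquad y_i\leftarrow z-w$

*Figure 1: Successive soft projections, organized in epochs.*

A *fixed order* uses the same permutation in all epochs. This permutation may be random and may depend on the problem. *Reshuffling* uses independent uniform permutations. We denote by $\Delta_t$ the expected suboptimality after $t$ epochs.

**Related Work.** If blocks are sampled independently and uniformly, the expected suboptimality after $mt$ updates is at most $(\Delta_0+R_0^2/2)/(1+t)$ (Lu and Xiao, 2015). Shalev-Shwartz and Zhang (2013) analyzed independent sampling for Lipschitz and smooth losses and tested the reshuffled variant experimentally. A recent preprint (arXiv:2612.09654) determines the complexity of randomly permuted coordinate descent on smooth strongly convex functions. The negative of our dual need have neither property.

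The standard guarantees for a fixed order depend on the radius of a level set (Beck and Tetruashvili, 2013) or on growth constants of the instance (see Gladin and Ibodova, 2026). Kamri et al. (2025) study bounds in terms of the initial distance by performance estimation. When all the sets are subspaces and a dual solution exists, the squared error is $O(1/t)$ (Reich and Zalas, 2023).

The closest lower bound known to us is due to Sun and Ye (2021). They exhibit a quadratic on which cyclic coordinate descent is slower than independent sampling by a factor of order $m^2$. Its Hessian has constant off-diagonal entries and is thus invariant under permutations. Lee and Wright (2019) show that reshuffling repairs this example. We borrow this type of matrix as the Gram matrix of our subspaces.

## 3. A Problem That Is Hard in Every Order

The derivation has three steps. We first define subspaces whose normals have a prescribed Gram matrix. We then diagonalize an epoch, whatever its order. Finally, we follow one mode and show that its error passes, with little loss, along a chain of ever slower coordinates.

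### 3.1 The subspaces and the cone

Let $p=m-1\ge 20000$ and $N\ge1$. Let $\mathcal Z$ be the space of $N$-tuples of complex $p\times p$ matrices, with inner product $\sum_j\operatorname{Re}\operatorname{tr}(Y_j^*Z_j)$. Let $\mathcal X$ be the space of $N$-tuples of Hermitian matrices, with the same inner product. A $p\times p$ matrix acts on $\mathcal Z$ by multiplying every component on the left. Our problem lives in $\mathcal X\oplus\mathcal Z$, which has dimension $3Np^2$.

Put $\sigma_j=10^{-j}$ and define $V:\mathcal X\to\mathcal Z$ by

$$(VX)_j=\sigma_jX_j+\mathrm i\,\sigma_{j+1}X_{j+1},\qquad X_{N+1}=0 .$$

Hermitian and skew-Hermitian matrices are orthogonal, so $\|V\|\le1/10$. With $\operatorname{Herm}(Y)=(Y+Y^*)/2$, the adjoint is

$$(V^*Y)_j=\sigma_j\operatorname{Herm}(Y_j-\mathrm iY_{j-1}),\qquad Y_0=0. \tag{3}$$

Let $J$ be the $p\times p$ all-ones matrix, and set

$$G=\tfrac12(I+J),\qquad H=\tfrac14(3I+J).$$

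Since $\frac23H\preceq G\preceq2H$, the operator

$$\Psi=\big(G-H^{1/2}VV^*H^{1/2}\big)^{1/2}$$

on $\mathcal Z$ is well defined and satisfies $\frac12H\preceq\Psi^2\preceq2H$. Define

$$\Phi(X,Z)=H^{1/2}VX+\Psi Z .$$

The choice of $\Psi$ gives $\Phi\Phi^*=G$. For $i\in[p]$, let $\Phi_i(X,Z)$ consist of the $i$th rows of the $N$ components of $\Phi(X,Z)$. Then

$$\Phi_i\Phi_l^*=G_{il}\,\mathrm{Id}. \tag{4}$$

For $i\in[p]$ we let $f_i$ be the indicator of the subspace $\ker\Phi_i$. We let $f_m$ be the indicator of the cone

$$\mathcal K=\{(X,0): X_j\succeq0\text{ for all }j\}.$$

The point to be projected is $u=(X^0,Z^0)$, where

$$X^0=(I/\sqrt p,0,\dots,0),\qquad Z^0=-\Psi^{-1}H^{1/2}VX^0 .$$

Note that $\Phi u=0$, that $\|X^0\|=1$, and that $\|Z^0\|^2\le2\|VX^0\|^2\le1/50$.

**Lemma 1** *The problem above has $w^\star=0$ and a dual solution with $R_0\le20$. Every iterate satisfies $\Delta(y)=\frac12\|w(y)\|^2$. In particular, $0.5\le\Delta_0\le0.51$.*

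**Proof** Let $Y'=(10I/\sqrt p,0,\dots,0)$ and $Y=H^{-1/2}Y'$. Eq. (3) gives $V^*Y'=X^0$, so $\Phi^*Y=(X^0,\Psi Y)$. Let $Y^{(i)}$ consist of the $i$th rows of $Y$, and set

$$y_i^\star=\Phi_i^*Y^{(i)}\quad(i\in[p]),\qquad y_m^\star=(0,\,Z^0-\Psi Y).$$

These vectors sum to $u$, and each is orthogonal to its set. Hence $y^\star$ is optimal and $w^\star=0$.

By Eq. (4), $\sum_{i\le p}\|y_i^\star\|^2=\|Y\|^2\le400/3$. Also $\|\Psi Y\|^2\le2\|Y'\|^2=200$, so $\|y_m^\star\|\le14.3$. Thus $R_0^2\le400$. The formula for $\Delta$ holds because the conjugate of the indicator of a cone vanishes wherever it is finite. ■

### 3.2 Diagonalizing an epoch

Fix any order of the $m$ blocks. Between consecutive visits to $\mathcal K$, the procedure visits the $p$ subspaces in some order $\pi$, which is the same every time. The multiplier of a subspace is orthogonal to it, so each such visit is an ordinary orthogonal projection.

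Let $\Lambda_{il}=1$ if $l$ precedes $i$ in $\pi$, and $\Lambda_{il}=0$ otherwise. Define the real skew-symmetric matrix

$$S=\tfrac14H^{-1/2}(\Lambda-\Lambda^\top)H^{-1/2}.$$

**Lemma 2** *Projecting $(X,0)$ successively onto the subspaces in the order $\pi$ gives a point whose $\mathcal X$-component is*

$$X-V^*(I+S)^{-1}VX .$$

**Proof** By Eq. (4), the $i$th projection is $\mathrm{Id}-\Phi_i^*\Phi_i$. The final point is therefore $(X,0)-\Phi^*Y$, where

$$Y^{(i)}=\Phi_i(X,0)-\tfrac12\sum_l\Lambda_{il}Y^{(l)} .$$

In matrix form, $(I+\frac12\Lambda)Y=H^{1/2}VX$. Since $\Lambda+\Lambda^\top=J-I$,

$$I+\tfrac12\Lambda=H+\tfrac14(\Lambda-\Lambda^\top)=H^{1/2}(I+S)H^{1/2}.$$

The $\mathcal X$-component of $\Phi^*Y$ is thus $V^*H^{1/2}Y=V^*(I+S)^{-1}VX$. ■

Scaling a matrix by its symmetric part to obtain the identity plus a skew-symmetric matrix is a classical device (Concus and Golub, 1976). Here the symmetric part $H$ does not depend on $\pi$, which is why we could build the scaling into the problem.

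Write

$$S=\sum_{k=1}^p\mathrm i\kappa_kP_k ,$$

where the $\kappa_k$ are real and the $P_k$ are mutually orthogonal Hermitian rank-one projectors that sum to $I$.

**Lemma 3** *For every $\pi$, some $\kappa_k$ is at least $p/10$.*

**Proof** Number the coordinates in the order $\pi$. Let $\omega=e^{2\pi\mathrm i/p}$ and $v_l=\omega^l$. The entries of $v$ sum to zero, so $v^*Hv=3p/4$. Summing a geometric series gives $v^*\Lambda v=p/(\omega-1)$, and therefore

$$|v^*(\Lambda-\Lambda^\top)v|=p\cot(\pi/p).$$

The Rayleigh quotient of $S$ at $H^{1/2}v$ thus has modulus $\frac13\cot(\pi/p)\ge p/10$. Since $S$ is real, the numbers $\kappa_k$ are symmetric about zero. ■

Let $X(t)$ be the $\mathcal X$-component of $w+y_m$ just before the $(t+1)$st visit to the cone. Nothing moves before the first visit, because $u$ lies in all the subspaces. Hence $X(0)=X^0$. The visit produces $w=(X(t)_+,0)$, where the subscript replaces negative eigenvalues by zero in every component. It leaves $X(t)-X(t)_+$ in the $\mathcal X$-component of $y_m$. Lemma 2 now gives

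$$X(t+1)=X(t)-V^*(I+S)^{-1}V\,X(t)_+ . \tag{5}$$

Both operations in Eq. (5) preserve tuples of real combinations of the $P_k$, and they act on each $k$ separately. Since $X^0$ is such a tuple, so is every $X(t)$.

Fix $k$ with $\kappa=\kappa_k\ge p/10$. Let $z_j(t)/\sqrt p$ be the coefficient of $P_k$ in $X_j(t)$, and let $x(t)=z(t)_+$. We have $(I+S)^{-1}P_k=c(1-\mathrm i\kappa)P_k$ with $c=1/(1+\kappa^2)$. Substituting Eq. (3) into Eq. (5) yields $z(0)=(1,0,\dots,0)$ and

$$z_j(t+1)=z_j(t)+r_{j-1}x_{j-1}(t)-r_jx_{j+1}(t)-s_jx_j(t). \tag{6}$$

Here $x_0=x_{N+1}=0$ and

$$r_j=c\kappa\sigma_j\sigma_{j+1},\qquad s_1=c\sigma_1^2,\qquad s_j=2c\sigma_j^2\quad(j\ge2).$$

In particular,

$$r_1\le\frac1{100},\qquad r_{j+1}=\frac{r_j}{100},\qquad 0\le s_j\le\beta r_j, \tag{7}$$

where $\beta=200/p\le1/100$.

The norm $\|x(t)\|$ is non-increasing. To see this, write Eq. (6) as $z(t+1)=(z(t)-x(t))+Mx(t)$. By Lemma 2, the linear map $M$ is a restriction of a product of orthogonal projections, so $\|M\|\le1$. Since $z(t)-x(t)\le0$, we get $\|x(t+1)\|\le\|Mx(t)\|\le\|x(t)\|$.

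### 3.3 The slow mode

The terms with $r_j$ in Eq. (6) rotate coordinate $j$ into coordinate $j+1$. After a quarter turn coordinate $j$ becomes negative, and clipping prevents the rotation from continuing. The error then sits in a coordinate that moves a hundred times more slowly. Each such transfer loses only an $O(\beta)$ fraction of the error.

**Lemma 4** *Let $z(t)$ obey Eq. (6) with $z(0)=(1,0,\dots,0)$. Assume that $r_1>0$, that Eq. (7) holds with $\beta\le1/100$, and that $\|x(t)\|$ is non-increasing. Then $\|x(t)\|^2\ge(1-6\beta)^N$ for all $t\le100^N$.*

The proof is given in the appendix.

### 3.4 Assembling the lower bound

**Theorem 5** *For every $m>20000$ and $N\ge1$ there is a problem with $m$ blocks, of dimension less than $3Nm^2$, with $R_0\le20$ and $0.5\le\Delta_0\le0.51$, that has the following property. For every fixed order and every $t\le100^N$, the iterate $w$ after $t$ epochs satisfies*

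$$\tfrac12\|w-w^\star\|^2=\Delta_t\ \ge\ \frac{\Delta_0}{2m}\,e^{-1300N/m}.$$

*In particular:*

1. *For $N=\lfloor m/1300\rfloor$, every fixed order needs more than $100^{\lfloor m/1300\rfloor}$ epochs to reach $\Delta_0/(6m)$.*
2. *For each $\epsilon\le1/m^2$ there is an $N$ for which every fixed order needs $(1/\epsilon)^{\Omega(m)}$ epochs to reach $\epsilon\Delta_0$.*

**Proof** Take the problem of Sec. 3.1, which does not depend on the order. Every update increases $D$, so by Lemma 1 the norm of $w$ never increases. Epoch $t$ ends before the $(t+1)$st visit to the cone. Lemma 4 therefore gives

$$\|w\|^2\ \ge\ \|X(t)_+\|^2\ \ge\ \frac{\|x(t)\|^2}{p}\ \ge\ \frac1p\Big(1-\frac{1200}p\Big)^N\ \ge\ \frac1m e^{-1300N/m}.$$

Since $\Delta_0\le1$, the displayed bound follows. The first consequence uses $2e<6$. For the second, take $N=\lfloor\frac m{1300}\ln\frac1{3m\epsilon}\rfloor$ and note that $\ln\frac1{3m\epsilon}\ge\frac13\ln\frac1\epsilon$. ■

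The semidefinite cone gives the problem a short description and efficient projections. The same behavior occurs with polyhedra if we allow many constraints per block.

**Corollary 6** *Thm. 5 also holds for a problem with $u=0$ in which every $f_i$ has the form of Eq. (2) with finite $C_i$.*

**Proof** Replace the semidefinite cone in each component by the polyhedral cone generated by the projectors $P_k$ of all the orders $\pi$. This smaller cone contains the components of every $X(t)_+$, so no iterate changes. The vector $y^\star$ remains optimal.

Each set is now of the form $\{w: a^{i,j}\cdot w\ge0\ \forall j\}$. Consider $y^\star$ and the finitely many multipliers produced by all the orders in $100^N$ epochs. Write each as $y_i=-\sum_j\lambda_ja^{i,j}$ with $\lambda\ge0$, and let $C$ exceed all the sums $\sum_j\lambda_j$.

Each such $y_i$ is orthogonal to the feasible point $w$ that accompanies it. It is therefore a subgradient of $C\max_j(-a^{i,j}\cdot w)_+$ at that point, and the conjugate of this function vanishes at $y_i$. Replacing the indicators by these functions thus preserves the iterates, the optimum, and the suboptimalities. Translating $w$ by $-u$ completes the proof. ■

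## 4. From a Single Shuffle to Repeated Shuffles

We now return to arbitrary problems of the form of Eq. (1). We first bound the progress of one epoch in terms of how much the primal vectors seen by different blocks disagree. We then show that a fresh permutation makes this disagreement small in expectation, and derive rates.

### 4.1 The gain of one epoch

Fix the dual vector $y$ at the start of an epoch. Let $w_0=w(y)$, $e_i=y_i-y_i^\star$, and $R^2=\sum_i\|e_i\|^2$. If block $i$ is reached when the primal vector is $w$, its update increases the dual by

$$\phi_i(w)=\max_d\ \Big[w\cdot d-\tfrac12\|d\|^2-f_i^*(y_i+d)+f_i^*(y_i)\Big].$$

Let $d_i(w)$ be the maximizer, which is the change in $y_i$. The function $\phi_i$ is convex, with subgradient $d_i(w)$ at $w$. The new primal vector is $T_i(w)=w-d_i(w)$. The map $T_i$ is a shifted proximal map and is therefore nonexpansive.

The bracket is 1-strongly concave in $d$. Comparing its maximum with its values at $d=0$ and $d=-e_i$ gives

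$$\tfrac12\|d_i(w)\|^2\le\phi_i(w),\qquad g_i(w)\le\phi_i(w)+\tfrac12\|e_i\|^2-\tfrac12\|e_i+d_i(w)\|^2, \tag{8}$$

where $g_i(w)=f_i^*(y_i)-f_i^*(y_i^\star)-w\cdot e_i$.

Run the epoch in a deterministic or random order, and call the result $y^+$. Let $w^{(i)}$ be the primal vector just before block $i$ is updated, and let $d^{(i)}=d_i(w^{(i)})$. Put

$$\delta=\mathbb E[D(y^+)-D(y)],\qquad R_+^2=\mathbb E\|y^+-y^\star\|^2 .$$

The first inequality in Eq. (8) gives

$$\sum_i\mathbb E\|d^{(i)}\|^2\le2\delta. \tag{9}$$

**Lemma 7** *For every vector $\bar w$,*

$$\Delta(y)+\tfrac12(R_+^2-R^2)\ \le\ \delta+\tfrac12\|\bar w-w_0\|^2+R\Big(\sum_i\|\mathbb Ew^{(i)}-\bar w\|^2\Big)^{1/2}.$$

**Proof** Each $g_i$ is affine, so the second inequality in Eq. (8) gives

$$\sum_ig_i(\mathbb Ew^{(i)})\le\delta+\tfrac12(R^2-R_+^2).$$

Since $\sum_ie_i=w^\star-w_0$, we also have

$$\sum_ig_i(\bar w)=\Delta(y)+\tfrac12\|\bar w-w^\star\|^2-\tfrac12\|\bar w-w_0\|^2 .$$

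The two sums differ by $\sum_i(\mathbb Ew^{(i)}-\bar w)\cdot e_i$. The Cauchy–Schwarz inequality completes the proof. ■

### 4.2 A fresh permutation

The first part of the next proof uses the fact that nonexpansive updates do not amplify the effect of one example. Hardt et al. (2016) used this idea to prove stability, and Nagaraj et al. (2019) used it for sampling without replacement.

**Lemma 8** *Let the order $\pi$ be uniform, let $w_t=T_{\pi(t)}(w_{t-1})$ for $t\in[m]$, and let $\bar w=\frac1m\sum_{t=0}^{m-1}\mathbb Ew_t$. Then*

$$\sum_i\|\mathbb Ew^{(i)}-\bar w\|^2\le8\delta\qquad\text{and}\qquad\|\bar w-w_0\|^2\le6\delta\log_2m .$$

**Proof** For $0\le t<m$, let $w_t^{-i}$ be the result of the first $t$ updates after $i$ is deleted from $\pi$. The position of $i$ is uniform and independent of the order of the other blocks. Hence

$$\mathbb Ew^{(i)}=\frac1m\sum_{t=0}^{m-1}\mathbb Ew_t^{-i}.$$

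If $i$ is not among $\pi(1),\dots,\pi(t)$, then $w_t^{-i}=w_t$. Otherwise $w_t^{-i}$ is obtained from the first $t+1$ updates by omitting that of $i$, and nonexpansiveness gives $\|w_t^{-i}-w_{t+1}\|\le\|d^{(i)}\|$. In both cases,

$$\|w_t^{-i}-w_t\|\le\|d^{(i)}\|+\|w_{t+1}-w_t\|.$$

Averaging over $t$ and $\pi$, we obtain

$$\|\mathbb Ew^{(i)}-\bar w\|\le\mathbb E\|d^{(i)}\|+\frac1m\sum_l\mathbb E\|d^{(l)}\| .$$

View each of the two terms as a vector indexed by $i$. By Eq. (9), each has norm at most $\sqrt{2\delta}$. This proves the first inequality.

For the second inequality, convexity and Eq. (8) give, for all $w$ and $v$,

$$\tfrac12\|T_i(w)-v\|^2-\tfrac12\|w-v\|^2=(v-w)\cdot d_i(w)+\tfrac12\|d_i(w)\|^2\le\phi_i(v).$$

Let $\ell_s=\mathbb E\,\phi_{\pi(s+1)}(w_s)$, so that $\sum_{s=0}^{m-1}\ell_s=\delta$. Sum the last inequality over the updates $s+1,\dots,t$ with $v=w_s$. Given the first $s$ entries of $\pi$, all later entries have the same distribution. Therefore

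$$\mathbb E\|w_t-w_s\|^2\le2(t-s)\,\ell_s . \tag{10}$$

Fix $1\le t<m$, and let $n=\lfloor\log_2(t+1)\rfloor\le\log_2m$. For $0\le k<n$, let $s_k$ minimize $\ell_s$ over $I_k=\{2^k-1,\dots,2^{k+1}-2\}$, and set $s_n=t$. Then $s_0=0$ and $0<s_{k+1}-s_k\le3|I_k|$. Eq. (10) gives

$$\mathbb E\|w_t-w_0\|^2\le n\sum_{k<n}\mathbb E\|w_{s_{k+1}}-w_{s_k}\|^2\le6n\sum_{k<n}\sum_{s\in I_k}\ell_s\le6n\delta .$$

Jensen's inequality transfers this bound to $\bar w$. ■

### 4.3 Rates of convergence

From now on $t$ counts epochs. Let $y^t$ be the dual vector after $t$ epochs, and put $\delta_t=\Delta_t-\Delta_{t+1}$ and $R_t^2=\mathbb E\|y^t-y^\star\|^2$.

Under reshuffling, apply Lemmas 7 and 8 conditionally on $y^t$, take expectations, and use the Cauchy–Schwarz inequality. This gives the first inequality below. The second follows from Eq. (9) and Minkowski's inequality.

$$\Delta_t+\tfrac12(R_{t+1}^2-R_t^2)\le L\delta_t+\theta R_t\sqrt{2\delta_t},\qquad|R_{t+1}-R_t|\le\sqrt{2\delta_t}. \tag{11}$$

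Here $L=1+3\log_2m$ and $\theta=2$.

The distance $R_t$ may grow, but only at the expense of a decrease in $\Delta_t$. We exploit this by an argument in the style of DeVore and Temlyakov (1996), which is given in the appendix.

**Lemma 9** *Let $\Delta_t$ be non-negative and non-increasing, and suppose that Eq. (11) holds with $L\ge1$ and $\theta\ge0$. Put $K=8(\theta+1)^2$ and $\nu=\min\{\theta^2,8(\theta+1)\}$. Then, as long as $\Delta_t>0$,*

$$\delta_t\ge\min\Big\{\frac{\Delta_t}{2L},\ \frac{\Delta_t^2}{KR_t^2}\Big\}. \tag{12}$$

*Moreover, for $0<\epsilon<1$ we have $\Delta_t\le\epsilon\Delta_0$ whenever $t\ge K(R_0^2/\Delta_0+2L)\,\epsilon^{-\nu-1}$.*

**Theorem 10** *Run the procedure with reshuffling. Let $L=1+3\log_2m$ and $0<\epsilon<1$. Then $\Delta_t\le\epsilon\Delta_0$ in each of the following cases.*

1. *The $f_i$ are arbitrary, and $t\ge72\,(R_0^2/\Delta_0+2L)\,\epsilon^{-5}$.*
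2. *Each $f_i$ is $\rho$-Lipschitz, and $t\ge2L\ln(1/\epsilon)+288\,m\rho^2/(\epsilon\Delta_0)$.*
3. *Each $f_i$ has a $\mu$-Lipschitz gradient, and $t\ge\max\{2L,144\mu\}\ln(1/\epsilon)$.*

**Proof** The first case is Lemma 9 with $\theta=2$, for which $K=72$ and $\nu=4$.

In the second case all multipliers have norm at most $\rho$, so $R_t^2\le4m\rho^2$. By Eq. (12), each epoch either multiplies $\Delta_t$ by at most $1-1/(2L)$ or increases $1/\Delta_t$ by at least $1/(288m\rho^2)$. If $\Delta_t>\epsilon\Delta_0$, the numbers of epochs of these two kinds are smaller than the two terms of the stated bound.

In the third case each $f_i^*$ is $(1/\mu)$-strongly convex, so $R_t^2\le2\mu\Delta_t$. Eq. (12) then gives $\delta_t\ge\Delta_t/\max\{2L,144\mu\}$. ■

The same lemmas show that the exponent in Thm. 5 has the correct order of magnitude.

**Theorem 11** *For every sequence of permutations and every $0<\epsilon<1$, we have $\Delta_t\le\epsilon\Delta_0$ whenever*

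$$t\ge8(m+1)^2\,(R_0^2/\Delta_0+2)\,\epsilon^{-(8m+9)} .$$

**Proof** Apply Lemma 7 with $\bar w=w_0$. By Eq. (9), $\|w^{(i)}-w_0\|^2\le2m\delta$ for each $i$. Thus Eq. (11) holds with $L=1$ and $\theta=m$, and Lemma 9 applies. ■

## 5. Discussion

Consider the problem of Thm. 5 with $N=\lfloor m/1300\rfloor$ and the goal of reducing the error by a factor of $6m$. Independent sampling needs $O(m)$ epochs, and reshuffling needs $O(m^5\log m)$. Every fixed order needs $2^{\Omega(m)}$, so no way of ordering the data in advance can replace reshuffling.

Shalev-Shwartz and Singer (2006) observed experimentally that the increase in the dual can become tiny well before convergence. Our results show how much the reliability of this stopping criterion depends on the schedule. On the hard problem, every fixed order has an epoch that gains at most $100^{-N}\Delta_0$ while the error still exceeds $\Delta_0/(6m)$. Under reshuffling, Eq. (11) bounds the expected error by $L\delta_t+3R_t\sqrt{2\delta_t}$.

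For label ranking with instances $x^i$ and a common weight $C$, the second case of Thm. 10 applies with $\rho=\sqrt2\,C\max_i\|x^i\|$. This constant does not depend on the size of the bipartite graphs. In the normalization of Shalev-Shwartz and Zhang (2013), the second and third cases recover their bounds on the dual suboptimality up to logarithmic factors.

The lower bound has limitations. It concerns block updates in exact arithmetic. Its polyhedral version uses exponentially many constraints and a large $C$, and its polyhedra do not come from bipartite preference graphs. We do not know whether a system of individual half-spaces can be exponentially hard in every order, or whether the exponent $5$ in Thm. 10 can be lowered to $1$.

## Appendix A. Technical Proofs

**Proof of Lemma 4**

Let $t_0=0$ and $t_j=t_{j-1}+\lfloor3/r_j\rfloor$, and put $a_j=\|x(t_{j-1})\|$. We prove by induction on $j\in[N]$ that

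$$z_l(t)\le0\qquad\text{for all }l<j\text{ and }t\ge t_{j-1}. \tag{13}$$

The case $j=1$ is vacuous. Assume that Eq. (13) holds for all indices up to $j$.

*The norm.* The function $z\mapsto\|z_+\|^2$ is convex with gradient $2z_+$. When we take the inner product of the increment in Eq. (6) with $x(t)$, the terms with the $r_l$ cancel. Hence, for $t\ge t_{j-1}$,

$$\|x(t+1)\|^2\ge\|x(t)\|^2-2\sum_{l\ge j}s_lx_l(t)^2\ge(1-2\beta r_j)\|x(t)\|^2 .$$

By Bernoulli's inequality,

$$\|x(t)\|^2\ge(1-6\beta)\,a_j^2\ge(0.96\,a_j)^2\qquad(t_{j-1}\le t\le t_j). \tag{14}$$

If $j=N$, the induction is complete. Assume from now on that $j<N$.

*The tail.* The coordinates $l\ge j+2$ start at zero. In one step, the sum of their absolute changes is at most

$$\sum_{l\ge j+2}(r_{l-1}+r_l+s_l)\,\|x(t)\|\le1.04\,r_{j+1}\|x(t)\| .$$

Eq. (14) for the earlier indices gives $a_k\le0.96^{k-j}a_j$ for $k\le j$. Thus

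$$\sum_{t<t_j}\|x(t)\|\le\sum_{k\le j}\frac{3a_k}{r_k}\le\frac{3.04\,a_j}{r_j}.$$

Combining the two bounds,

$$\sum_{l\ge j+2}|z_l(t)|\le0.04\,a_j\qquad(t\le t_j). \tag{15}$$

For $j\ge2$, the same estimate with index $j-1$ gives $|z_{j+1}(t_{j-1})|\le0.05\,a_j$. For $j=1$ this coordinate is zero.

*The transfer.* Let $\psi(t)=z_{j+1}(t)-z_j(t)$, so that $\psi(t_{j-1})\ge-1.05\,a_j$. For $t_{j-1}\le t<t_j$, Eqs. (13)–(15) give $x_{j-1}=0$ and $x_j+x_{j+1}\ge0.92\,a_j$. Eq. (6) then yields

$$\psi(t+1)-\psi(t)\ge r_j(x_j+x_{j+1})-r_{j+1}x_{j+2}-s_{j+1}x_{j+1}\ge0.9\,r_ja_j .$$

There are at least $2.9/r_j$ such steps. Hence $\psi(t_j)>a_j\ge z_{j+1}(t_j)$, which means that $z_j(t_j)<0$.

Once $x_1=\dots=x_j=0$, Eq. (6) shows that $z_1,\dots,z_j$ cannot increase. This proves Eq. (13) for $j+1$.

Multiplying the bounds in Eq. (14) gives $\|x(t_N)\|^2\ge(1-6\beta)^N$. The lemma follows because $t_N\ge\lfloor3/r_N\rfloor\ge100^N$ and $\|x(t)\|$ is non-increasing. ■

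**Proof of Lemma 9**

The second inequality in Eq. (11) implies $R_t^2-R_{t+1}^2\le2R_t\sqrt{2\delta_t}$. Substituting into the first gives

$$\Delta_t\le L\delta_t+(\theta+1)R_t\sqrt{2\delta_t}.$$

One of the two terms is at least $\Delta_t/2$, which is Eq. (12).

We may assume that all the $\Delta_t$ under consideration are positive. Let $B_t=R_t^2+2L\Delta_t$. Eq. (12) implies

$$\delta_t\ge\frac{\Delta_t^2}{KB_t}. \tag{16}$$

We bound the growth of $B_t$ in two ways. The first inequality in Eq. (11) and the inequality of arithmetic and geometric means give

$$B_{t+1}-B_t\le2\theta R_t\sqrt{2\delta_t}-2\Delta_t\le\theta^2B_t\,\delta_t/\Delta_t .$$

The second inequality in Eq. (11), the assumption $L\ge1$, and Eq. (16) give

$$B_{t+1}-B_t\le\sqrt{8B_t\delta_t}\le8(\theta+1)\,B_t\,\delta_t/\Delta_t .$$

Thus $B_{t+1}\le B_t(1+\nu\delta_t/\Delta_t)$. Since $(1+\nu\xi)(1-\xi)^\nu\le1$ for $0\le\xi<1$, the product $B_t\Delta_t^\nu$ is non-increasing.

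Let $q_t=(\Delta_0/\Delta_t)^{\nu+1}$. By Eq. (16), $\delta_t/\Delta_t\ge\Delta_0/(KB_0q_t)$, and so

$$q_{t+1}\ge q_t\,(1+\delta_t/\Delta_t)\ge q_t+\frac{\Delta_0}{KB_0}.$$

Hence $q_t\ge t\Delta_0/(KB_0)$, which is at least $\epsilon^{-\nu-1}$ for the stated values of $t$. ■
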